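\documentclass[letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}


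\begin{document}

\title{Linear Wavelet Regression and a Sharp Threshold for the Full Identification of High-Dimensional Operator Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operator fractional Brownian motion (OfBm) describes $P$ correlated self-similar sources observed through an unknown mixing matrix. Its full identification has been carried out for $P=2$ by a global search over a non-convex criterion. For large $P$, we show that the difficulty of the problem is governed by the largest proportion of sources that share one Hurst exponent, and that it changes abruptly at one half. Below one half, the exponents and the mixing matrix may be chosen adversarially. After a small random perturbation of the correlations, the whole Hurst matrix is estimated from $N$ samples with operator norm error of order $\sqrt{P/N}$, which is the local minimax rate. The estimator uses four wavelet octaves, requires $N$ to be only nearly linear in $P$, and costs $O(NP^2)$ operations. Above one half, whatever the correlations, the local minimax error decays more slowly than every power of $P/N$. The main step is a dimension-free spectral gap for a quadratic form built from the wavelet spectrum, which holds all the way up to the threshold.
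\end{abstract}

\section{Introduction}
\label{sec.intro}

\noindent{\bf Multivariate self-similarity.}
A scale-free signal has no preferred time scale. In one dimension its scaling is described by a Hurst exponent, which is read off as the slope of the wavelet log-variance against the octave \cite{VA99}. For $P$ signals recorded together, the exponent becomes a $P\times P$ Hurst matrix $H$:
\begin{equation}\label{eq:oss}
\{Y(at)\}_{t\in\RR}\stackrel{fdd}{=}\{a^HY(t)\}_{t\in\RR},\qquad a>0 .
\end{equation}
The Gaussian processes with stationary increments that obey \eqref{eq:oss} are called operator fractional Brownian motions (OfBm) \cite{DP11,DP12}. In the case of main practical interest $Y=WX$, where the sources $X_1,\dots,X_P$ are correlated fractional Brownian motions (fBm) and $W$ is unknown. Each entry of the wavelet spectrum is then a sum of up to $P(P+1)/2$ power laws.\\

\noindent{\bf Full identification.}
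Frecon, Didier, Pustelnik and Abry \cite{FDPA16} posed the problem of estimating the exponents, the mixing and the correlations together. They solved it for $P=2$ by a non-linear wavelet regression, minimized by Branch \& Bound. Their asymptotic theory allows any fixed $P$, but takes identifiability and non-degeneracy as hypotheses. They also observed numerically that correlation between the sources makes the search easier.

Other methods restrict either the model or the target. The case without mixing is treated in \cite{AC11}. Independent sources can be demixed by jointly diagonalizing two octaves \cite{ADL19}. Wavelet eigenvalue regression allows correlation, but for general $W$ it estimates the Hurst eigenvalues and not the Hurst matrix \cite{AD18a,AD18b,LDWA24}. When $P$ grows, \cite{ABDW23} handles a fixed number of scaling laws in high-dimensional noise. The works closest to our setting are \cite{ADOW24,ADOW25}, in which $P$ exponents are drawn from a distribution $\pi$, and $\pi$ is estimated consistently. The limit theorem in \cite{ADOW24} assumes independent sources and $P=o(\sqrt{N/a})$, where $a\to\infty$ is the analysis scale. None of these results says whether the roughly $3P^2/2$ parameters of a large correlated system can be recovered from a realistic number of samples.\\

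\noindent{\bf Goals, contributions and outline.}
We show that the answer depends on a threshold (Theorem~\ref{t:main}). In the language of \cite{ADOW24} it reads as follows.
\begin{itemize}
\item If every atom of $\pi$ has mass less than $1/2$, then for generic correlations and every $W$ the local minimax error for $H$ is of order $\sqrt{P/N}$. An explicit polynomial-time estimator attains it.
\item If some atom has mass greater than $1/2$, then for all correlations the local minimax error decays more slowly than every power of $P/N$.
\end{itemize}
Here ``generic'' is meant in the sense of smoothed analysis \cite{ST04}. The correlations of an arbitrary well-conditioned model are perturbed by an operator norm of order $\rho$, and all constants are polynomial in $1/\rho$. The Hurst matrix is not perturbed.

The value $1/2$ comes from a dimension count. Identification becomes unstable when the process nearly splits into independent parts. Splitting off $r$ dimensions imposes $r(P-r)$ equations on the correlations. If no exponent is shared by more than $\theta P$ sources, at most $2\theta\,r(P-r)$ degrees of freedom are available to meet them. Most of the work consists in making this count uniform in $P$.

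Several ideas are borrowed. Our spectral gap is a form of quantum expansion, and its reduction to projections is the quantum Cheeger argument of Hastings \cite{H07}. Franks and Moitra \cite{FM20} used this route to analyze Tyler's estimator. Dimension-free gaps are known for tuples of independent random matrices \cite{H07,LY23}, and an inverse-polynomial smoothed commutator gap appears in Hamiltonian learning \cite{CCH26}. In our problem all the matrices are functions of a single one, which is only slightly random. The comparison of the entropy of nearly reducible matrices with a volume estimate follows Herrero and Szarek \cite{HS86}. Approximate null spaces of commutator maps are used numerically in \cite{MM11}.

Sections~\ref{sec.OFBM} and~\ref{sec.W} describe the model and its wavelet spectrum. The estimator is built in Section~\ref{sec.algo}. The main results are stated in Section~\ref{sec.theory}, and their consequences for demixing and computation in Section~\ref{sec.perf}. The proofs are in the appendices.

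\section{Operator fractional Brownian motion}
\label{sec.OFBM}

\subsection{Definitions}

\subsubsection{Preamble}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\Fr$ for the Frobenius norm, $\preceq$ for the order on symmetric matrices, and $[M,M']=MM'-M'M$. Let $H$ be a real matrix whose eigenvalues have real parts in $(0,1)$, and let $\Omega$ be real and positive definite. The time-reversible OfBm with parameters $(H,\Omega)$ is the centered Gaussian process with covariance \cite{DP11}
\begin{equation}\label{eq:cov}
\E Y(s)Y(t)^T=\int_\RR (e^{\ii sx}-1)(e^{-\ii tx}-1)\,|x|^{-H}\,\Omega\,|x|^{-H^T}\frac{dx}{|x|}.
\end{equation}

\subsubsection{Mixing}
A \emph{mixed model} is a triple $\Theta=(W,h,F)$, where $W$ is invertible, $h=\diag(h_1,\dots,h_P)$ with $0<h_1\le\dots\le h_P<1$, and $F\succ0$. It defines an OfBm through
\[
H=WhW^{-1},\qquad \Omega=WFW^T .
\]
Then $Y=WX$, the source $X_a$ is an fBm with exponent $h_a$, and
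\[
\E X_a(1)X_b(1)=\frac{2\pi F_{ab}}{\Gamma(h_a+h_b+1)\sin(\pi(h_a+h_b)/2)} .
\]
Thus $F$ encodes the correlations. For $P=2$, $F\succ0$ is the feasibility constraint of \cite{FDPA16}.

\subsection{Under-determination and parametrization}
The matrix $W$ is determined only up to a right factor that commutes with $h$. We therefore take $H$ as the target. Its eigenvalues are the exponents, and its eigenspaces are the identifiable part of $W$. Errors are measured in the coordinates of the sources,
\[
\|M\|_W=\|W^{-1}MW\| ,
\]
so that no condition on $W$ is needed. The neighborhood $\cN(\Theta,\delta)$ consists of all OfBm parameters $(\tilde H,\tilde\Omega)$ with
\[
\|\tilde H-H\|_W\le\delta,\qquad \|W^{-1}(\tilde\Omega-\Omega)W^{-T}\|\le\delta .
\]
Its members may have complex eigenvalues or Jordan blocks.

\section{Wavelet analysis of OfBm}
\label{sec.W}

\subsection{Multivariate wavelet transform}
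Let $\psi$ be a non-zero finite real signed measure on an interval $[0,\ell_\psi]$, with $\int\psi(dt)=\int t\,\psi(dt)=0$. Its Fourier transform satisfies $|\hat\psi(x)|\le C\min(1,x^2)$. Set
\[
D(j,k)=\int Y(2^j(k+t))\,\psi(dt).
\]
This covers the usual compactly supported wavelets, in $L^1$ normalization. It also covers discrete filters such as the second difference, with masses $1,-2,1$ at $0,1,2$. For such filters $D(j,k)$, $j\ge0$, is computed exactly from integer samples.

\subsection{Wavelet spectrum}
By \eqref{eq:cov}, the wavelet spectrum $E(2^j)=\E D(j,k)D(j,k)^T$ is
\begin{equation}\label{eq:spec}
E(2^j)=2^{jH}E(1)2^{jH^T},\qquad E(1)=\int_\RR|\hat\psi(x)|^2|x|^{-H}\Omega|x|^{-H^T}\frac{dx}{|x|}.
\end{equation}
In a mixed model $E(1)=WGW^T$, where
\begin{equation}\label{eq:G}
G_{ab}=\eta(h_a+h_b)F_{ab},\qquad \eta(s)=\int_\RR|\hat\psi(x)|^2|x|^{-s-1}dx>0 .
\end{equation}
Hence the pair $(H,E(1))$ determines the law of a mixed model.

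\subsection{Empirical wavelet spectrum}
From observations on $[0,N]$ we form
\[
S(2^j)=\frac1{K_j}\sum_{k=1}^{K_j}D(j,k)D(j,k)^T,\qquad K_j=\lfloor2^{-j}N-\ell_\psi\rfloor .
\]
Since $S(1)$ estimates $E(1)$ directly, full identification reduces to estimating $H$.

\section{Linear regression based estimation}
\label{sec.algo}

\subsection{Identification as a linear problem}
Fix integers $q,m\ge1$. Put $A=2^{qH}$, $E_i=E(2^{iq})$ and $S_i=S(2^{iq})$. By \eqref{eq:spec}, $E_{i+1}=AE_iA^T$. In particular
\[
U=E_1^{-1/2}AE_0^{1/2}
\]
is orthogonal, and it remains to find $U$. Define the whitened spectra
\begin{equation}\label{eq:T}
T_i=E_0^{-1/2}E_iE_0^{-1/2},\qquad T_i'=E_1^{-1/2}E_{i+1}E_1^{-1/2}.
\end{equation}
They satisfy $T_i'U=UT_i$, and these equations are linear in $U$. Introduce the operators
\begin{equation}\label{eq:Delta}
\cL_iZ=T_i'Z-ZT_i,\qquad \Delta=\sum_{i=1}^{m-1}\cL_i^2 ,
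\end{equation}
which are self-adjoint for the Frobenius inner product. Then $U$ minimizes the convex criterion $\langle Z,\Delta Z\rangle=\sum_i\|T_i'Z-ZT_i\|_\Fr^2$. There are other minimizers, such as $0$ and $-U$. The algorithm selects the right one by following the gradient flow from a suitable starting point.

\subsection{Algorithm}
\noindent\textbf{Inputs.} The matrices $S_0,\dots,S_m$, the spacing $q$, and a flow time $\tau>0$.

\noindent\textbf{Initialization.} Form $\hat\Delta$ from \eqref{eq:T}--\eqref{eq:Delta}, with $S_i$ in place of $E_i$. Set $\hat Z_0=S_1^{1/2}S_0^{-1/2}$.

\noindent\textbf{Flow.} Compute $\hat Z=e^{-\tau\hat\Delta}\hat Z_0$.

\noindent\textbf{Output.} Using the principal logarithm, return
\begin{equation}\label{eq:est}
\hat U=\hat Z(\hat Z^T\hat Z)^{-1/2},\qquad \hat H=\frac1q\log_2\big(S_1^{1/2}\hat US_0^{-1/2}\big).
\end{equation}
If one of these operations is undefined, return $\hat H=0$.\\

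For $m=1$ there is no flow, and $2^{q\hat H}=(S_1S_0^{-1})^{1/2}$. The eigenvectors of this matrix give the demixing step of \cite{ADL19}. The further octaves thus serve to correct for correlation.

\begin{proposition}\label{p:exact}
\textnormal{(i)} If $B$ is invertible and each $S_i$ is replaced by $BS_iB^T$, then $\hat H$ is replaced by $B\hat HB^{-1}$.

\textnormal{(ii)} Let $m+1\ge2P$ and $S_i=E_i$. For every mixed model, $\hat H\to H$ as $\tau\to\infty$.
\end{proposition}

In particular, four octaves invert the bivariate model of \cite{FDPA16} at every parameter value, with no search. From now on we use four octaves, $m=3$, in every dimension.

\subsection{The spectral gap}
For a real or complex matrix $M$, let $\cD(M)=\|[T_1,M]\|_\Fr^2+\|[T_2,M]\|_\Fr^2$. Define $\sigma_q(\Theta)\ge0$ by
\begin{equation}\label{eq:gap}
\sigma_q(\Theta)^2=\min\{\cD(M):\ M\in\RR^{P\times P},\ \tr M=0,\ \|M\|_\Fr=1\}.
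\end{equation}
Since $\cL_i(UM)=U[T_i,M]$, this is the second smallest eigenvalue of $\Delta$. Changing $W$ conjugates $T_1$ and $T_2$ by one orthogonal matrix, so $\sigma_q(\Theta)$ does not depend on $W$.

\section{Non-asymptotic theory in the high-dimensional setting}
\label{sec.theory}

Fix $\kappa\ge2$. The following conditions on a mixed model will be used.
\begin{itemize}
\item[] (OFBM1) $\kappa^{-1}\le h_a\le1-\kappa^{-1}$ for all $a$.
\item[] (OFBM2) $\kappa^{-1}I\preceq F\preceq\kappa I$.
\item[] (S) \emph{Spread exponents.} Every closed interval of length $\omega>0$ contains at most $\theta P$ of the $h_a$, counted with multiplicity.
\item[] (G) \emph{Generic correlations.} $F=F_0+\rho R$, where $0<\rho\le1/(4\kappa)$ and $F_0$ is any fixed matrix with $(2/\kappa)I\preceq F_0\preceq(\kappa/2)I$. The matrix $R$ is symmetric. Its entries on and above the diagonal are independent centered Gaussians, with variance $2/P$ on the diagonal and $1/P$ off it.
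\end{itemize}

\subsection{The threshold}
Let $0<\delta\le1/(2\kappa)$. The \emph{local minimax error} $\cR_N(\Theta,\delta)$ is the infimum of those $\varepsilon$ for which some estimator $\check H$ based on $Y(0),\dots,Y(N)$ satisfies
\[
\sup_{(\tilde H,\tilde\Omega)\in\cN(\Theta,\delta)}\PP_{\tilde H,\tilde\Omega}\big(\|\check H-\tilde H\|_W>\varepsilon\big)\le\tfrac14 .
\]

\begin{theorem}\label{t:main}
\textnormal{(i)} Let $\theta<1/2$. There is $C=C(\kappa,\theta,\omega)$ with the following property. Suppose that $P\ge8$ and that \textnormal{(OFBM1)}, \textnormal{(S)} and \textnormal{(G)} hold. Then, with probability at least $1-3e^{-P}$ over $R$,
\[
C^{-1}\min\Big\{\delta,\sqrt{P/N}\Big\}\ \le\ \cR_N(\Theta,\delta)\ \le\ \rho^{-C}\sqrt{P/N}
\]
for all invertible $W$, all $\delta\le\rho^C$, and all $N\ge3$ with $N\ge\rho^{-C}P\log^4N$. The upper bound is attained by the four-octave estimator \eqref{eq:est}, with $q$ and $\tau$ depending only on $\kappa,\theta,\omega,\rho$ and $N$.

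\textnormal{(ii)} Let $\theta>1/2$, and let $k\ge2$ be any integer. There is $C=C(\kappa,\theta,k)$ with the following property. Suppose that $P\ge C$, that \textnormal{(OFBM1--2)} hold, and that at least $\theta P$ of the exponents are equal. Then, for all $N$ and all $\delta\le1/(2\kappa)$,
\[
\cR_N(\Theta,\delta)\ \ge\ C^{-1}\min\Big\{\delta,(P/N)^{1/(2k)}\Big\}.
\]
\end{theorem}

\begin{remark}
Draw the exponents independently from a law $\pi$ on $[\kappa^{-1},1-\kappa^{-1}]$. If all atoms of $\pi$ have mass below $1/2$, then compactness and the Glivenko--Cantelli theorem give $\theta<1/2$ and $\omega>0$ such that \textnormal{(S)} holds for all large $P$, almost surely. This includes all continuous laws, and the uniform law on $\{0.2,0.5,0.8\}$ simulated in \cite{ADOW24}. If an atom has mass above $1/2$, part \textnormal{(ii)} applies for all large $P$.
\end{remark}

Theorem~\ref{t:main} is deduced from the next three results.

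\subsection{A dimension-free spectral gap}

\begin{theorem}\label{t:gap}
Let $\theta<1/2$, and suppose that \textnormal{(OFBM1)}, \textnormal{(S)} and \textnormal{(G)} hold. There is $C=C(\kappa,\theta,\omega,\psi)$ such that, with probability at least $1-3e^{-P}$, condition \textnormal{(OFBM2)} holds and
\[
\sigma_q(\Theta)\ge2^{-Cq}\qquad\text{for all integers }q\ge C\log(1/\rho).
\]
\end{theorem}

For uncorrelated sources $T_1$ and $T_2$ commute, and the gap is zero. It is therefore the correlation that creates the gap, in line with the numerical observation of \cite{FDPA16}.

\subsection{Accuracy of $\hat H$}
The next statement involves no random perturbation.

\begin{theorem}\label{t:upper}
Suppose that \textnormal{(OFBM1--2)} hold and that $\sigma_q(\Theta)\ge\sigma$, where $0<\sigma\le1$. There is $C=C(\kappa,\psi)$ such that the following holds with $\Lambda=(2^q/\sigma)^C$. Let $N\ge3$, $\tau\ge\Lambda\log N$ and $N\ge\Lambda\tau^2P$. Under any $(\tilde H,\tilde\Omega)\in\cN(\Theta,1/\Lambda)$, with probability at least $1-e^{-P}$,
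\[
\|\hat H-\tilde H\|_W\le\Lambda\Big(\sqrt{\frac PN}+\frac{\tau^2P}{N}\Big),\qquad
\|W^{-1}(S_0-\E S_0)W^{-T}\|\le\Lambda\sqrt{\frac PN}.
\]
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{t:lower}
Suppose that \textnormal{(OFBM1--2)} hold, and let $\delta\le1/(2\kappa)$.

\textnormal{(i)} If $P\ge8$ and \textnormal{(S)} holds with $\theta<1/2$, then $\cR_N(\Theta,\delta)\ge c\min\{\delta,\sqrt{P/N}\}$, where $c=c(\kappa,\omega)>0$.

\textnormal{(ii)} Let $k\ge2$. If one exponent has multiplicity $(P+p)/2$ with $p\ge2k+10$, then $\cR_N(\Theta,\delta)\ge c\min\{\delta,(p/N)^{1/(2k)}\}$, where $c=c(\kappa,k)>0$.

Both bounds remain true if $\cN(\Theta,\delta)$ is restricted to mixed models.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\psi$ be the second difference, and take the smallest $q$ allowed by Theorem~\ref{t:gap}. On the event of that theorem, Theorem~\ref{t:upper} applies with a deterministic $\Lambda\le\rho^{-C}$. Take $\tau=\Lambda\log N$. If $N\ge\Lambda^4P\log^4N$, then $N\ge\Lambda\tau^2P$ and $\tau^2P/N\le\sqrt{P/N}$. This gives the upper bound. The lower bounds follow from Theorem~\ref{t:lower}, where $p\ge(2\theta-1)P$ in part (ii).
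\end{proof}

\section{Estimation performance: demixing and cost}
\label{sec.perf}

\subsection{Hurst exponents and sources}
For an interval $J$, let $\Pi_J$ be the spectral projector of $H$ for the eigenvalues with real part in $J$. Define $\hat\Pi_J$ in the same way from $\hat H$. The process $\Pi_JY$ is the part of the data produced by the sources with exponent in $J$.

\begin{corollary}
In the setting of Theorem~\ref{t:main}\textnormal{(i)}, let the data follow $\Theta$ and put $\varepsilon=\rho^{-C}\sqrt{P/N}$. With probability at least $1-e^{-P}$ over the data:

\textnormal{(i)} the eigenvalues $\hat h_a$ of $\hat H$, ordered by real part, satisfy $P^{-1}\sum_a|\hat h_a-h_a|^2\le2\varepsilon^2$;

\textnormal{(ii)} if the endpoints of $J\subset[0,1]$ are at distance at least $g\ge2\varepsilon$ from every $h_a$, then $\|\hat\Pi_J-\Pi_J\|_W\le3\varepsilon/g$.
\end{corollary}

\begin{proof}
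Write $W^{-1}\hat HW=h+\Xi$, with $\|\Xi\|\le\varepsilon$. For an arbitrary perturbation of a Hermitian matrix, Kahan's inequality \cite{K75} states that $\sum_a|\hat h_a-h_a|^2\le2\|\Xi\|_\Fr^2$. This gives (i). For (ii), integrate the resolvents of $h$ and $h+\Xi$ around the rectangle $J+\ii[-1,1]$. At a point at distance $s\ge g$ from the spectrum of $h$, they differ by at most $2\varepsilon/s^2$. The integral of $s^{-2}$ along the contour is at most $2\pi/g+2$.
\end{proof}

For finitely many separated Hurst modes, each carrying less than half of the sources, a nearly linear sample size therefore suffices to demix all of them.

\subsection{Computational costs}
The four sample spectra cost $O(NP^2)$ operations. One application of $\hat\Delta$ takes eight matrix products. The flow can be computed to accuracy $N^{-2}$ in $\lceil\tau\|\hat\Delta\|\rceil$ steps of $O(\log N)$ Taylor terms each. On the event of Theorem~\ref{t:upper}, $\|\hat\Delta\|\le\Lambda$. Count each of the remaining matrix functions as $O(P^3)$ operations. The total is $O(NP^2+\Lambda^2P^3\log^2N)$, which is $O(NP^2)$ under the sample size condition of Theorem~\ref{t:main}.

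\section{Conclusion}
Full identification of OfBm can be carried out without global optimization. For generic correlations it reaches the parametric rate in high dimension, provided that no Hurst exponent carries half of the sources. When one exponent carries a majority, no estimator achieves a polynomial rate locally uniformly.

Three points are left open. The first is the case of an atom of mass exactly $1/2$. The second is whether the factor $\log^4N$ in the sample size condition can be removed. The third is the size of the constants. Those produced by the proof are large, and no numerical study is reported here.

\appendix

\section{Proof of Proposition \ref{p:exact}}

(i) For $i=0,1$ we have $(BS_iB^T)^{1/2}=BS_i^{1/2}O_i=O_i^TS_i^{1/2}B^T$, with $O_i$ orthogonal. The empirical versions of $T_i$ and $T_i'$ are therefore conjugated by $O_0$ and $O_1$ respectively, and $\hat Z_0$ becomes $O_1^T\hat Z_0O_0$. Hence $\hat U$ becomes $O_1^T\hat UO_0$, and $S_1^{1/2}\hat US_0^{-1/2}$ is conjugated by $B$.

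(ii) By (i) we may take $W=I$, so that $A=\diag(\alpha_a)$ with $\alpha_a>0$. Let $\mathcal B$ be the algebra of real matrices that commute with $T_0,\dots,T_{m-1}$. It is closed under transposition, and $\ker\Delta=U\mathcal B$.

Let $M\in\mathcal B$, and put $M'=E_0^{1/2}ME_0^{-1/2}$ and $M''=E_0^{-1/2}ME_0^{1/2}$. The equation $[T_i,M]=0$ is equivalent to $M'E_i=E_iM''$, that is, to
\[
\sum_cM'_{ac}G_{cb}(\alpha_c\alpha_b)^i-\sum_cG_{ac}M''_{cb}(\alpha_a\alpha_c)^i=0\qquad\text{for all }a,b.
\]
The ratio $\alpha_a\alpha_b$ occurs in both sums, so at most $2P-1$ distinct geometric sequences appear. The expression vanishes at $m\ge2P-1$ consecutive integers, hence for all $i\in\ZZ$.

Let $A_0=E_0^{-1/2}AE_0^{1/2}$. Then $A_0^i=T_i^{1/2}O_i$ for some orthogonal $O_i$, so $A_0^{-i}MA_0^i=O_i^TMO_i$ is bounded over $i\in\ZZ$. As $A_0$ is diagonalizable with positive eigenvalues, $M$ commutes with $A_0$.

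We have $U^T\hat Z_0=A_0^T$. The flow therefore converges to $UM_0$, where $M_0$ is the orthogonal projection of $A_0^T$ onto $\mathcal B$. If $M\in\mathcal B$ is antisymmetric, simultaneous triangularization shows that the real number $\tr(A_0M)$ is purely imaginary, hence zero. So $M_0$ is symmetric. If $\Pi\in\mathcal B$ is its spectral projector for an eigenvalue $\lambda$, then $\lambda\tr\Pi=\tr(A_0\Pi)>0$. Thus $M_0\succ0$, so $\hat U\to U$ and $\hat H\to H$. $\Box$

\section{Proof of Theorem \ref{t:gap}}

In this appendix $C$ and $c$ are positive constants that depend only on $\kappa,\theta,\omega,\psi$. By \cite[Theorem II.11]{DS01}, $\PP(\|R\|>4)\le2e^{-P}$. If $\|R\|\le4$, then (OFBM2) holds. In that case \eqref{eq:spec} gives
\begin{equation}\label{eq:K}
K^{-1}I\preceq G\preceq KI,\qquad K=K(\kappa,\psi).
\end{equation}

Put $n=\lceil144/(1-2\theta)\rceil$, $\omega'=\omega/n$ and $\theta'=\theta+36/n$. Then $1-2\theta'\ge(1-2\theta)/2>0$. For a matrix $Q$, let $Q^{\rm far}$ retain the entries with $|h_a-h_b|\ge\omega'$ and set the others to zero. Call a subspace of dimension $r$ \emph{$\varepsilon$-localized} if it is the range of an idempotent $Q$ with $\|Q^{\rm far}\|_\Fr\le\varepsilon\sqrt r$. We write $\Pi_\cV$ for the orthogonal projection onto $\cV$, and measure the distance between subspaces by $\|\Pi_\cV-\Pi_{\cV'}\|_\Fr$.

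\subsection{Entropy of localized subspaces}

\begin{lemma}\label{l:net}
Let $1\le r\le P/2$, $d=r(P-r)$ and $0<\varepsilon<1$. Put $\beta=1$ over $\RR$ and $\beta=2$ over $\CC$. The $\varepsilon$-localized subspaces of dimension $r$ can be covered by $C^d\varepsilon^{-\beta\theta'd}$ balls of radius $C\varepsilon\sqrt r$.
\end{lemma}

\begin{proof}
Define fine cells $I_k=\{a:k\omega'\le h_a<(k+1)\omega'\}$. For an offset $o\in\{0,\dots,n-1\}$, cut between $I_k$ and $I_{k+1}$ whenever $k\equiv o\pmod n$. This groups the fine cells into coarse cells, whose sizes $p_l$ are at most $\theta P$ by (S). Let $\cV=\ran Q$ be localized.

\emph{Step 1: choice of the cuts.} Fix $s_0\in\{0,1,2\}$. Consider the submatrix of $Q$ with rows in $\bigcup I_k$ and columns in $\bigcup I_{k+1}$, both unions being over $k\equiv s_0\pmod3$. It has rank at most $r$, and its entries outside the blocks $I_k\times I_{k+1}$ are far. The direct sum of these blocks is thus within $\varepsilon\sqrt r$ of a matrix of rank at most $r$. Truncate its singular value decomposition. This replaces the blocks by blocks whose ranks sum to at most $r$, at a Frobenius cost of at most $\varepsilon\sqrt r$.

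Do this for the three values of $s_0$, and likewise for the blocks $I_{k+1}\times I_k$. The ranks sum to at most $6r$. For some offset, the blocks that straddle a cut therefore have total rank at most $\ell=\lfloor6r/n\rfloor$. Every entry outside the coarse diagonal blocks is either far or lies in such a block. Hence
\[
Q=Q_{\rm bd}+Q_{\rm lr}+Q_{\rm err},
\]
where $Q_{\rm bd}$ is block diagonal for the coarse cells, $Q_{\rm lr}$ has rank at most $\ell$, and $\|Q_{\rm err}\|_\Fr\le7\varepsilon\sqrt r$. Now $Q-Q_{\rm lr}$ has rank at most $s=r+\ell$. A further truncation lets us assume that $Q_{\rm bd}$ has rank at most $s$, with $\|Q_{\rm err}\|_\Fr\le14\varepsilon\sqrt r$.

\emph{Step 2: a nearby structured subspace.} Choose $\cU_1\supset\ran Q_{\rm bd}$ of dimension $s$ that is a direct sum of subspaces of the coarse cells, of dimensions $s_l$. Choose $\cU_2\supset\cU_1+\ran Q_{\rm lr}$ of dimension $r+2\ell\le P$. Since $Q\Pi_\cV=\Pi_\cV$,
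\[
\|(I-\Pi_{\cU_2})\Pi_\cV\|_\Fr=\|(I-\Pi_{\cU_2})Q_{\rm err}\Pi_\cV\|_\Fr\le14\varepsilon\sqrt r .
\]
Take $\cV'\subset\cU_2$ of dimension $r$ containing $\Pi_{\cU_2}\cV$. Its distance to $\cV$ is at most $14\varepsilon\sqrt{2r}$.

\emph{Step 3: counting.} The $u$-dimensional subspaces of a space of dimension $p$ have an $\varepsilon$-net of cardinality at most $(C/\varepsilon)^{\beta u(p-u)}$, for the operator norm distance between projections \cite{S98}. Two subspaces at such a distance at most $\varepsilon$ are related by an isometry within $2\varepsilon$ of the identity.

Use this to move $\cU_1$ to a net point, cell by cell. Then move $\cU_2\ominus\cU_1$ to a net point inside $\cU_1^\perp$, and finally move $\cV'$ to a net point inside $\cU_2$. At each stage the later subspaces are carried along. In total $\Pi_{\cV'}$ moves by at most $C\varepsilon$ in operator norm, hence by at most $C\varepsilon\sqrt r$ in Frobenius norm.

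There are $n$ offsets and at most $\prod_l(p_l+1)\le2^P$ choices of $(s_l)$. Each choice leads to at most $(C/\varepsilon)^{\beta e}$ final subspaces, where
\[
e\le\sum_ls_l(p_l-s_l)+\ell P+2\ell r .
\]
Put $x_l=s_l/p_l$ for the non-empty cells. By concavity of $x(1-x)$,
\[
\sum_ls_l(p_l-s_l)\le\theta P\sum_lp_lx_l(1-x_l)\le\theta s(P-s).
\]
Since $rP\le2d$, we get $e\le\theta d+3\ell P\le\theta'd$. Finally, $n2^P\le C^d$.
\end{proof}

\subsection{Generic correlations exclude localization}
Call an orthogonal projection $\Pi$ of $\CC^P$ of rank $r$ \emph{admissible} in either of two cases:
\begin{itemize}
\item[(a)] $\Pi$ is real and $1\le r\le P/2$;
\item[(b)] $r=\lfloor P/2\rfloor$ and $\Pi\overline\Pi=0$.
\end{itemize}
Type (a) will control symmetric matrices in \eqref{eq:gap}, and type (b) antisymmetric ones.

\begin{lemma}\label{l:ball}
Let $\varepsilon=\rho^{C_1}$, with $C_1$ a large enough constant. Outside an event of probability at most $e^{-P}$, condition \eqref{eq:K} implies
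\[
\|(L\Pi L^{-1})^{\rm far}\|_\Fr>\varepsilon\sqrt r
\]
for every admissible $\Pi$ of rank $r$ and every real square matrix $L$ with $LL^T=G$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $G$ is a Gaussian vector in the space of symmetric matrices, with covariance at least $c\rho^2/P$ times the identity. Let $\zeta$ be a Gaussian vector of dimension $d'\ge rP/2$, with any mean and with covariance at least $(c\rho^2/P)I$. Multiplying its maximal density by the volume of a ball gives
\begin{equation}\label{eq:small}
\PP\big(|\zeta|\le C\varepsilon\sqrt r\big)\le\Big(\frac{C\varepsilon}{\rho}\sqrt{\frac{rP}{d'}}\Big)^{d'}\le(C\varepsilon/\rho)^{d'} .
\end{equation}
Suppose that \eqref{eq:K} holds and that the conclusion fails for $Q=L\Pi L^{-1}$. Then $\cV=\ran Q$ and $\cW=\ran Q^T$ are $\varepsilon$-localized. Put $d=r(P-r)$.

\emph{Type (a).} Here $G\cW=\cV$. Let the columns of $V_1$ and $V_2$ be orthonormal bases of $\cV^\perp$ and $\cW$. Then $V_1^TGV_2=0$. By \eqref{eq:K},
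\[
|V_1x+V_2y|^2\ge K^{-2}(|x|^2+|y|^2),
\]
so $V=[V_1,V_2]$ has smallest singular value at least $1/K$.

Consider the deterministic set of all pairs of localized subspaces with this last property. By Lemma~\ref{l:net}, it contains a $C\varepsilon\sqrt r$-net of cardinality at most $C^d\varepsilon^{-2\theta'd}$. As $\|G\|\le K$, some point of the net satisfies $\|V_1^TGV_2\|_\Fr\le C\varepsilon\sqrt r$. For a fixed point of the net, the adjoint of the map $G\mapsto V_1^TGV_2$ is
\[
Z\mapsto\tfrac12V\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}V^T ,
\]
which is bounded below by a constant. Hence \eqref{eq:small} applies to $V_1^TGV_2$, with $d'=d$.

\emph{Type (b).} Here $\cW=L^{-T}\ran\overline\Pi$, and $\Pi\overline\Pi=0$ gives $z^TGz'=0$ for all $z,z'\in\cW$. In particular $(\Re z)^TG(\Re z)=\frac12\bar z^TGz$, so
\[
|\Re z|\ge|z|/(\sqrt2K),\qquad z\in\cW .
\]
By Lemma~\ref{l:net}, the set of complex localized subspaces with this last property contains a $C\varepsilon\sqrt r$-net of cardinality at most $C^d\varepsilon^{-2\theta'd}$.

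Let the columns of $V_1+\ii V_2$ be an orthonormal basis of a point of the net, with $V_1,V_2$ real. Then $V=[V_1,V_2]$ has smallest singular value at least $1/(\sqrt2K)$. For some point of the net, the complex symmetric matrix $(V_1+\ii V_2)^TG(V_1+\ii V_2)$ has Frobenius norm at most $C\varepsilon\sqrt r$. As a real linear function of $G$, this matrix has the adjoint
\[
Z+\ii Z'\mapsto V\begin{pmatrix}Z&Z'\\Z'&-Z\end{pmatrix}V^T\qquad(Z,Z'\text{ real symmetric}),
\]
which is again bounded below. Hence \eqref{eq:small} applies with $d'=r(r+1)\ge d$.

\emph{Union bound.} For each type and each $r$, the probability is at most $(C\varepsilon^{1-2\theta'}/\rho)^d$. We have $1-2\theta'>0$ and $\rho\le1/8$. For large $C_1$ the probability is therefore at most $e^{-4d}\le e^{-2rP}$. The sum over both types and all $r$ is at most $e^{-P}$.
\end{proof}

\subsection{From localization to the gap}
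Assume \eqref{eq:K} and the conclusion of Lemma~\ref{l:ball}. Together they have probability at least $1-3e^{-P}$. Let $q\ge C\log(1/\rho)$, with $C$ so large that $4K2^{-q\omega'}\le\varepsilon$. As the gap does not depend on $W$, take $W=2^{-qh}$. Then $A=2^{qh}$ and
\[
E_0=A^{-1}GA^{-1},\qquad E_1=G,\qquad E_2=AGA .
\]
For $i\le2$, the matrices $E_i$, $T_i$ and their inverses have norm at most $2^{Cq}$.

\emph{Step 1: admissible projections.} Let $\Pi$ be admissible. For $i=0,1,2$ put $L_i=E_0^{1/2}T_i^{1/2}$ and $Q_i=L_i\Pi L_i^{-1}$. Each of $AL_0$, $L_1$ and $A^{-1}L_2$ is a matrix $L$ with $LL^T=G$. By \eqref{eq:K},
\[
\|AQ_0A^{-1}\|_\Fr\le K\sqrt r,\qquad\|A^{-1}Q_2A\|_\Fr\le K\sqrt r .
\]
The part of $Q_0$ where $h_a-h_b\ge\omega'$ thus has Frobenius norm at most $K2^{-q\omega'}\sqrt r$. So does the part of $Q_2$ where $h_b-h_a\ge\omega'$.

Next, $Q_i-Q_0=E_0^{1/2}[T_i^{1/2},\Pi]T_i^{-1/2}E_0^{-1/2}$. Diagonalizing $T_i$ shows that
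\[
\|[T_i^{1/2},\Pi]\|_\Fr\le\tfrac12\|T_i^{-1/2}\|\,\|[T_i,\Pi]\|_\Fr .
\]
So the three matrices $Q_i$ are within $2^{Cq}\cD(\Pi)^{1/2}$ of each other. Lemma~\ref{l:ball} now gives
\[
\varepsilon\sqrt r<\|Q_1^{\rm far}\|_\Fr\le\tfrac12\varepsilon\sqrt r+2^{Cq}\cD(\Pi)^{1/2}.
\]
Since $\varepsilon\ge2^{-q\omega'}$, we obtain
\begin{equation}\label{eq:edge}
\cD(\Pi)\ge\gamma r\quad\text{for all admissible }\Pi,\qquad\gamma=2^{-Cq}.
\end{equation}

\emph{Step 2: symmetric matrices.} Let $M$ be Hermitian, with eigenvalues $x_a$ and orthonormal eigenvectors $v_a$. Then
\begin{equation}\label{eq:dir}
\cD(M)=\sum_{a,b}w_{ab}(x_a-x_b)^2,\qquad w_{ab}=\sum_{i=1}^2|\bar v_a^TT_iv_b|^2 .
\end{equation}
Moreover $\sum_bw_{ab}\le\nu:=\|T_1\|^2+\|T_2\|^2\le2^{Cq}$.

Suppose that $M$ is real and traceless, and take the $v_a$ real. Let $f\ge0$ be supported on at most $P/2$ indices. Apply \eqref{eq:edge} to the level sets of $f^2$, and then the Cauchy--Schwarz inequality:
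\[
\gamma\sum_af_a^2\le\sum_{a,b}w_{ab}|f_a^2-f_b^2|\le\Big(\sum_{a,b}w_{ab}(f_a-f_b)^2\Big)^{1/2}\Big(4\nu\sum_af_a^2\Big)^{1/2}.
\]
Use this for the positive and negative parts of $x$ minus its median, and add. The result is
\begin{equation}\label{eq:sym}
\cD(M)\ge\sigma_*^2\|M\|_\Fr^2,\qquad\sigma_*=\gamma/(2\sqrt\nu)\ge2^{-Cq}.
\end{equation}

\emph{Step 3: antisymmetric matrices.} Let $M$ be real and antisymmetric, with $\|M\|_\Fr^2=P$ and $\cD(M)=s^2P$. We claim that $s\ge2^{-Cq}$, and may assume $s\le\sigma_*/2$.

Put $|M|=(M^TM)^{1/2}$ and $\mu=\tr|M|/P$. Formula \eqref{eq:dir}, in an eigenbasis of $\ii M$, shows that $\cD(|M|)\le\cD(M)$. By \eqref{eq:sym},
\[
\||M|-\mu I\|_\Fr\le s\sqrt P/\sigma_* ,
\]
and in particular $\mu\ge1/2$. The real canonical form gives $M=J|M|$, where $J$ is a real antisymmetric partial isometry of rank $2\lfloor P/2\rfloor$. Hence $\|M-\mu J\|_\Fr\le s\sqrt P/\sigma_*$. The seminorm $\cD^{1/2}$ is at most $2\sqrt\nu\,\|\cdot\|_\Fr$, so
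\[
\cD(J)^{1/2}\le2(1+2\sqrt\nu/\sigma_*)\,s\sqrt P .
\]
The matrix $\Pi=-(J^2+\ii J)/2$ projects onto the eigenspace of $J$ for the eigenvalue $\ii$. It is admissible of type (b), and the Leibniz rule gives $\cD(\Pi)^{1/2}\le\frac32\cD(J)^{1/2}$. On the other hand $\cD(\Pi)\ge\gamma P/3$ by \eqref{eq:edge}. The claim follows.

Finally, $[T_i,\cdot\,]$ exchanges real symmetric and antisymmetric matrices. So $\cD$ is additive over these two parts of a real matrix, and Steps 2 and 3 prove the theorem. $\Box$

\section{Proof of Theorem \ref{t:upper}}

By Proposition~\ref{p:exact}(i) we may take $W=I$. The symbol $\Lambda_0$ denotes a quantity $(2^q/\sigma)^{C}$, where $C=C(\kappa,\psi)$ may change from line to line. The $\Lambda$ of the statement is a sufficiently higher power.

\emph{Step 1: the neighborhood.} The symmetric part of $\tilde H$ has its spectrum in $[1/(2\kappa),1-1/(2\kappa)]$. Hence
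\begin{equation}\label{eq:env}
\||x|^{-\tilde H}\|\le\phi(x):=\max\{|x|^{-1+1/(2\kappa)},|x|^{-1/(2\kappa)}\}.
\end{equation}
By Duhamel's formula, $\||x|^{-\tilde H}-|x|^{-h}\|\le\Lambda^{-1}|\log|x||\,\phi(x)$. By \eqref{eq:spec}, the matrices $A$, $E_i$ and $T_i$ of $(\tilde H,\tilde\Omega)$ are therefore within $\Lambda_0/\Lambda$ of those of $\Theta$. From now on $A,E_i,T_i,T_i',U$ and $\Delta$ refer to $(\tilde H,\tilde\Omega)$. They have the following properties.
\begin{itemize}
\item The $E_i$, $i\le3$, and their inverses have norm at most $\Lambda_0$.
\item $\Delta U=0$, and $\Delta\succeq\lambda:=\sigma^2/4$ on the orthogonal complement of $U$.
\item $\|A-2^{qh}\|\le1/8$ and $\log_2A=q\tilde H$. In particular, the resolvent of $A$ is bounded by $3$ on the contour at distance $1/2$ from $[1,2^q]$.
\end{itemize}
Put $Z_s=e^{-s\Delta}(E_1^{1/2}E_0^{-1/2})$ and $\mu=\tr A/P\ge1/2$. Since $\langle U,Z_0\rangle=\tr A$,
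\begin{equation}\label{eq:conv}
\|Z_s-\mu U\|_\Fr\le\Lambda_0\sqrt P\,e^{-\lambda s}.
\end{equation}

\emph{Step 2: the flow contracts the operator norm.} If $g$ is a centered Gaussian variable of variance $2s$, then
\[
e^{-s\cL_i^2}Z=\E\big[e^{\ii gT_i'}Ze^{-\ii gT_i}\big].
\]
By the Lie product formula, $\|e^{-s\Delta}Z\|\le\|Z\|$ for every complex matrix $Z$ and all $s\ge0$.

\emph{Step 3: linearization.} Let $\Phi(\xi)$ be the output of the algorithm for the inputs $E_i+\xi_i$, $0\le i\le3$. Write $\|\xi\|=\max_i\|\xi_i\|$ and $\|\xi\|_\Fr^2=\sum_i\|\xi_i\|_\Fr^2$. Extend $\Phi$ to complex $\xi$ by defining square roots and logarithms through contour integrals.

For $\|\xi\|\le1/\Lambda_0$, the initialization is holomorphic. It moves $Z_0$, $T_i$ and $T_i'$ by at most $\Lambda_0\|\xi\|$ in operator norm. By Step 2 and the Dyson series,
\[
\|\hat Z-Z_\tau\|\le\Lambda_0\big(e^{\Lambda_0\tau\|\xi\|}-1\big).
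\]
By \eqref{eq:conv} and the choice of $\tau$, $\|Z_\tau-\mu U\|\le\Lambda_0/N$. The output step \eqref{eq:est} is holomorphic and $\Lambda_0$-Lipschitz within distance $1/\Lambda_0$ of $(\hat Z,S_0,S_1)=(\mu U,E_0,E_1)$, where its value is $\tilde H$. Therefore $\|\Phi(0)-\tilde H\|\le\Lambda_0/N$, and $\Phi$ is holomorphic and bounded by $\Lambda_0$ on a ball of radius $1/(\Lambda_0\tau)$. On the ball of half that radius, Cauchy's estimates give
\begin{equation}\label{eq:taylor}
\|\Phi(\xi)-\tilde H-\Phi'(0)\xi\|\le\Lambda_0\big(N^{-1}+\tau^2\|\xi\|^2\big).
\end{equation}

\emph{Step 4: the derivative is bounded independently of $\tau$.} We claim that, for real symmetric $\xi$,
\begin{equation}\label{eq:der}
\|\Phi'(0)\xi\|_\Fr\le\Lambda_0\|\xi\|_\Fr .
\end{equation}
The derivatives of the initialization and of the output step are sums and contour integrals of maps $M\mapsto B_1MB_2$ with $\|B_1\|,\|B_2\|\le\Lambda_0$. They are thus bounded by $\Lambda_0$ for the Frobenius norm. It remains to treat the flow. Denoting derivatives in the direction $\xi$ by dots,
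\[
\dot Z_\tau=e^{-\tau\Delta}\dot Z_0-\int_0^\tau e^{-(\tau-s)\Delta}V_s\,ds,\qquad V_s=\sum_{i=1}^2(\cL_i\dot\cL_i+\dot\cL_i\cL_i)Z_s .
\]
Step 2 gives $\|Z_s\|\le\Lambda_0$, so $\|V_s\|_\Fr\le\Lambda_0\|\xi\|_\Fr$. The component of $V_s$ orthogonal to $U$ is damped by the factor $e^{-\lambda(\tau-s)}$. For the other component, use $\cL_iU=0$ and \eqref{eq:conv}. Its Frobenius norm is
\[
\frac{|\langle U,V_s\rangle|}{\sqrt P}\le\frac1{\sqrt P}\sum_{i=1}^2\big|\langle\dot\cL_iU,\cL_i(Z_s-\mu U)\rangle\big|\le\Lambda_0\|\xi\|_\Fr\,e^{-\lambda s}.
\]
Both contributions integrate to at most $\Lambda_0\|\xi\|_\Fr/\lambda$. This proves \eqref{eq:der}.

\emph{Step 5: concentration.} Now let $\xi_i=S_i-E_i$, and put $x_l=x+2\pi l$. At octave $j\le3q$, the stationary sequence $D(j,\cdot)$ has spectral density
\[
\sum_{l\in\ZZ}\frac{|\hat\psi(x_l)|^2}{|x_l|}\,2^{j\tilde H}|x_l|^{-\tilde H}\tilde\Omega\,|x_l|^{-\tilde H^T}2^{j\tilde H^T},\qquad|x|\le\pi .
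\]
By \eqref{eq:env}, its norm is at most $\Lambda_0$. Hence the covariance matrix of the stacked vector $(D(j,k))_{k\le K_j}$ has norm at most $\Lambda_0$. Also $K_j\ge N/\Lambda_0$.

For a fixed matrix $M$, $\langle M,S_i\rangle$ is a quadratic form in this vector, with matrix $K_j^{-1}I\otimes M$, where $j=iq$. The Hanson--Wright inequality \cite{RV13} gives
\[
\PP\big(|\langle M,\xi_i\rangle|>\Lambda_0\|M\|_\Fr\sqrt{y/N}\big)\le2e^{-y},\qquad0<y\le N .
\]
Let $\Psi$ be a linear map with $\|\Psi\xi\|_\Fr\le\Lambda_0\|\xi\|_\Fr$. For unit vectors $u,v$ we can write $u^T(\Psi\xi)v=\sum_i\langle M_i,\xi_i\rangle$, with $\|M_i\|_\Fr\le\Lambda_0$. Let $u$ and $v$ range over a $1/4$-net of the sphere with at most $9^P$ points, and take $y=10P$. We obtain
\[
\|\Psi\xi\|\le\Lambda_0\sqrt{P/N}
\]
with probability at least $1-e^{-P}/5$. Apply this to $\Phi'(0)$ and to the four maps $\xi\mapsto\xi_i$. Since $N\ge\Lambda\tau^2P$, the bound \eqref{eq:taylor} is then applicable, and the theorem follows. $\Box$

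\section{Proof of Theorem \ref{t:lower}}

We may take $W=I$. We use Fano's inequality in the following form \cite{T09}. Suppose that $n\ge16$ laws $\PP_u$ from $\cN(\Theta,\delta)$ have Hurst matrices at mutual distance at least $s$. Suppose also that $\KL(\PP_u\|\PP_0)\le\frac14\log n$ for all $u$ and some law $\PP_0$. Then $\cR_N(\Theta,\delta)\ge s/2$.

The data are equivalent to their $N$ increments. Let $\cT(f)$ be the $N\times N$ Toeplitz matrix with symbol $f$ on $[-\pi,\pi]$, normalized so that $\cT(1)=I$. By \eqref{eq:cov}, the increments have a block Toeplitz covariance matrix with symbol
\begin{equation}\label{eq:symb}
2\pi|e^{\ii x}-1|^2\sum_{l\in\ZZ}|x_l|^{-1}|x_l|^{-H}\Omega|x_l|^{-H^T},\qquad x_l=x+2\pi l .
\end{equation}

\subsection{Part (i)}
By (S), at least $P/2$ indices satisfy $h_a>h_1+\omega$. Let $u$ range over a $1/2$-separated subset of the unit ball on these coordinates, with at least $2^{P/2}$ points. Put $\Xi_u=\varepsilon ue_1^T$, where $e_1$ is the first basis vector, and consider the mixed model $(I+\Xi_u,h,F)$. Its Hurst matrix is
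\[
H_u=h+\varepsilon(h_1I-h)ue_1^T .
\]
These matrices are $\varepsilon\omega/2$-separated, and the models lie in $\cN(\Theta,\delta)$ if $3\kappa\varepsilon\le\delta$.

Let $\Sigma$ be the covariance matrix of the increments under $\Theta$, whose law is $\PP_0$. By \eqref{eq:symb} and (OFBM2), $\Sigma$ lies between $\kappa^{-1}$ and $\kappa$ times $\bigoplus_a\cT(f_a)$, where $f_a(x)\asymp|x|^{1-2h_a}$ uniformly. In particular $f_1\le Cf_a$. Since $\tr\Xi_u=0$ and $\det(I+\Xi_u)=1$,
\[
2\KL(\PP_u\|\PP_0)=\tr\big(\Sigma^{-1}(\Xi_u\otimes I)\Sigma(\Xi_u\otimes I)^T\big)\le\kappa^2\varepsilon^2\sum_au_a^2\tr\big(\cT(f_a)^{-1}\cT(f_1)\big)\le CN\varepsilon^2 .
\]
Take $\varepsilon=c\min\{\delta,\sqrt{P/N}\}$ and apply Fano's inequality.

\subsection{Part (ii)}
Constants now depend on $\kappa$ and $k$.

\emph{Step 1: a majority exponent forces a splitting.} Let $h_*$ be the repeated exponent, and $\mathcal E$ its eigenspace. The subspace $\mathcal E\cap F^{-1}\mathcal E$ has dimension at least $p$. Choose a $P\times p$ matrix $V$ with columns in this subspace and $V^TFV=I$. Then $Q=FVV^T$ is an idempotent that commutes with $h$, and $QF(I-Q)^T=0$. For a $p\times p$ matrix $B$, consider
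\[
\tilde H=h+\varepsilon FVBV^T,\qquad\tilde\Omega=F .
\]
We have $e^{t\tilde H}=e^{th}(I-Q+FVe^{t\varepsilon B}V^T)$. By \eqref{eq:cov}, this OfBm is distributed as
\[
(I-Q)X+FVX^B ,
\]
where $X$ follows $\Theta$ and $X^B$ is an independent $p$-variate OfBm with parameters $(h_*I+\varepsilon B,I)$. Also, $\|FVBV^T\|$ lies between $\|B\|/\kappa$ and $\kappa\|B\|$.

\emph{Step 2: many Hurst matrices with almost the same spectrum.} We use the classical triangular model of a matrix whose symmetric part has rank one. Let $v=(1,2,\dots,k)^T$. Let $B_0$ be the lower triangular $k\times k$ matrix with $B_0+B_0^T=vv^T$. Its eigenvalues $a^2/2$, $1\le a\le k$, are distinct and non-zero. Choose a unit vector $w\in\RR^k$ orthogonal to $v,B_0v,\dots,B_0^{k-2}v$. Extend $B_0$ by zero to $\RR^p$.

Let $u$ range over a $1/2$-separated subset of the unit sphere of $\RR^p\ominus\RR^k$, with at least $2^{p-k-1}\ge2^{p/2}$ points. Let $O_u$ be the reflection that exchanges $w$ and $u$, and put $B_u=O_uB_0O_u$. Each $B_u$ is diagonalizable over $\RR$. For small $\varepsilon$, Step 1 therefore produces mixed models. Call their laws $\PP_u$, and let $\PP_0$ correspond to $B_0$.

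The vector $y=B_0^Tw$ is non-zero. It is orthogonal to $w$, because $2w^TB_0w=(v^Tw)^2=0$. Hence
\[
(B_u-B_{u'})y=|y|^2(u-u'),
\]
and the Hurst matrices are $c\varepsilon$-separated.

Put $\Gamma_u(t)=e^{tB_u}e^{tB_u^T}$, so that $\Gamma_u=O_u\Gamma_0O_u$. We have $\Gamma_0'(t)=e^{tB_0}vv^Te^{tB_0^T}$. The derivatives of $\Gamma_0$ at zero of orders $1,\dots,k-1$ thus involve only the vectors $v,\dots,B_0^{k-2}v$, all of which $O_u$ fixes. By Taylor's formula,
\begin{equation}\label{eq:contact}
\|\Gamma_u(t)-\Gamma_0(t)\|\le C|t|^ke^{C|t|},\qquad\Gamma_u(t),\ \Gamma_0(t)\succeq e^{-C|t|}I .
\end{equation}

\emph{Step 3: the divergence.} The laws of $X^{B_u}$ and $X^{B_0}$ differ only on the independent block $\RR^k\oplus\RR u$. Let $\Sigma_u$ and $\Sigma_0$ be the covariance matrices of the increments on this block. Their symbols are given by \eqref{eq:symb}, with summands $|x_l|^{-2h_*-1}\Gamma_u(-\varepsilon\log|x_l|)$ and likewise for $\Gamma_0$.

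Put $\alpha=1-2h_*$, $\zeta=1/(4\kappa)$, $f(x)=|x|^{\alpha+\zeta}$ and $g(x)=|x|^{\alpha-\zeta}$. For $\varepsilon\le c$, \eqref{eq:contact} gives
\[
\Sigma_u,\ \Sigma_0\succeq c\,I_{k+1}\otimes\cT(f),\qquad\pm(\Sigma_u-\Sigma_0)\preceq C\varepsilon^k\,I_{k+1}\otimes\cT(g).
\]
Bound the divergence by its symmetrized version, and note that $\pm M\preceq M'$ implies $\|M\|_\Fr\le\|M'\|_\Fr$. This yields
\[
\KL(\PP_u\|\PP_0)\le\tfrac12\tr\big(\Sigma_0^{-1}(\Sigma_u-\Sigma_0)\Sigma_u^{-1}(\Sigma_u-\Sigma_0)\big)\le C\varepsilon^{2k}\tr\big[(\cT(f)^{-1}\cT(g))^2\big].
\]
Schur complements give $\cT(g)\cT(f)^{-1}\cT(g)\preceq\cT(g^2/f)$ and $\cT(f)^{-1}\preceq\cT(1/f)$. The last trace is therefore at most $\tr(\cT(1/f)\cT(g^2/f))$. This equals $N$ times the mean value of the product of $1/f$ and a Fej\'er mean of $g^2/f$.

Now $1/f=|x|^{-\alpha-\zeta}$, $g^2/f=|x|^{\alpha-3\zeta}$ and $|\alpha|+4\zeta\le1-1/\kappa$. So the two functions have bounded norms in a pair of conjugate Lebesgue spaces. Fej\'er means contract these norms, and H\"older's inequality bounds the trace by $CN$. Thus
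\[
\KL(\PP_u\|\PP_0)\le CN\varepsilon^{2k}.
\]
With $\varepsilon=c\min\{\delta,(p/N)^{1/(2k)}\}$, all the models lie in $\cN(\Theta,\delta)$, and Fano's inequality completes the proof. $\Box$

\end{document}
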